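# Maximal entropy flow per spike has a sharp gain threshold in sparsely active kinetic Ising networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy flow per spike is used to compare the irreversibility of neuronal populations across behavioral states, and stronger couplings appear to offset the entropy flow lost when firing becomes sparse. Here we determine how much coupling such compensation requires. We consider synchronously updated kinetic Ising networks of any size, in which every neuron fires with probability at most $m\le 1/2$ per bin and the coupling matrix has operator norm (gain) at most $K\ge1$. The largest steady-state entropy flow per spike is $K\min(1,me^K)$, up to a constant and a power of $\log(1/m)$. As $m\to0$, it therefore switches from vanishing to diverging at $K\approx\log(1/m)$. The same law governs the coupling-related part of the flow in networks with time-dependent parameters and independent initial activity. Above the threshold, the maximum for these networks is asymptotically $2K$. Steady states never exceed $4K/\pi$ per spike, and for $K=\kappa\log(1/m)$ they can approach this ceiling as $m\to0$ if and only if $\kappa\ge\pi/2$. We also bound sharply the steady-state flow that the mean-field factorization can miss.

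## Introduction

Systems held away from equilibrium follow time-asymmetric trajectories and release entropy to their surroundings [1]. Much of stochastic thermodynamics asks how small this dissipation can be, given an observed degree of order or precision [2]. Less is known about how large it can be, given the interactions available to the system.

For neural systems, both questions are naturally posed per spike. Irreversibility of brain activity varies with cognitive demand [3], and the regularity of a spike train bounds its entropy production per spike from below [4]. Ishihara and Shimazaki [5] fitted kinetic Ising models with time-dependent parameters to mouse visual cortex. During task engagement, firing became sparser and couplings more variable, while coupling-related entropy flow did not change significantly. The change in entropy flow per spike correlated with behavioral performance. Aguilera, Ito and Kolchinsky [6] found, in the same dataset, that a lower bound on entropy production per spike was largest during the task. These observations suggest an exchange rate between sparsity and coupling strength.

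Existing theory does not supply that rate. Mean-field methods approximate the entropy production of kinetic Ising networks [5,7,8], and exact solutions cover the asymmetric Sherrington–Kirkpatrick ensemble [9] and linear networks [10]. None of these optimizes over nonlinear architectures. The closest general upper bound, due to Nishiyama and Hasegawa [11], controls entropy production per jump through the logarithm of the largest ratio of transition rates. In the continuous-time version of a network with firing probabilities at most $m$, that logarithm is at least $\log[(1-m)/m]$. The bound thus grows as activity becomes sparser.

In this study, we maximize entropy flow per spike over all kinetic Ising networks with given bounds on firing probability and gain. The maximum is controlled by $me^K$. When this parameter is small, no network of any size outperforms two neurons joined by one synapse by more than a polylogarithmic factor. When it is large, spikes can be relayed reliably, and each can carry an entropy flow of order $K$.

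In Results, we define the problem, state the threshold law, refine it for steady states, and compare it with the mean-field estimate. The Discussion treats related work and limitations. All proofs are in Methods.

## Results

### The kinetic Ising model and its entropy flow

Let $\mathbf x_t\in\{0,1\}^N$ be the activity in bin $t=0,\dots,T$. Given the past, the neurons fire independently with probabilities

$$p_{i,t}=r(h_{i,t}),\qquad h_{i,t}=\theta_{i,t}+\sum_j\theta_{ij,t}x_{j,t-1},\qquad r(h)=\frac1{1+e^{-h}}. \tag{1}$$

We write $P_t$ for this transition kernel and $\Theta_t=(\theta_{ij,t})$ for the coupling matrix. The firing probabilities are $m_{i,t}=Ex_{i,t}$, and $R_t=\sum_im_{i,t}$ is the expected spike count.

The entropy flow is $\sigma_t^{\rm flow}=E\log[P_t(\mathbf x_t|\mathbf x_{t-1})/P_t(\mathbf x_{t-1}|\mathbf x_t)]$ [5]. The logarithm equals $\mathbf x_t^\top(\Theta_t-\Theta_t^\top)\mathbf x_{t-1}+\Psi_t(\mathbf x_t)-\Psi_t(\mathbf x_{t-1})$ for a function $\Psi_t$ of a single pattern. Subtracting the value obtained when the two bins come from independent trials leaves the *coupling-related flow*

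$$\sigma_t^{\rm c}=\sum_{i,j}(\theta_{ij,t}-\theta_{ji,t})\,{\rm Cov}(x_{i,t},x_{j,t-1}). \tag{2}$$

This subtraction resembles the shuffle correction of Ref. [5], but does not refit the model. In a steady state nothing is subtracted. Equation 2 then equals both the entropy flow and the entropy production [7], and we denote it by $\sigma$.

We impose two constraints:

$$m_{i,t}\le m\quad\text{and}\quad\|\Theta_t\|\le K\qquad\text{for all }i,t, \tag{3}$$

where $\|\cdot\|$ is the operator norm. We call $K$ the gain. It remains bounded as $N\to\infty$ under the Sherrington–Kirkpatrick scaling. Sparsity is required of every neuron because a population average can be lowered at will by adding nearly silent neurons.

The largest flows per spike are

$$F(m,K)=\sup\frac{\sum_{t=1}^T\sigma_t^{\rm c}}{\sum_{t=0}^TR_t},\qquad F^{\rm ss}(m,K)=\sup\frac\sigma R. \tag{4}$$

The first supremum runs over all $N$, $T$ and time-dependent parameters satisfying Eq. 3, with independent neurons at $t=0$. The second runs over steady states of all time-independent networks satisfying Eq. 3. Throughout, we put

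$$L=\log(1/m),\qquad q=me^K.$$

### A gain threshold for entropy flow per spike

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $0<m\le1/2$ and $K\ge1$,*

$$cK\min(1,q)\ \le\ F(m,K),\ F^{\rm ss}(m,K)\ \le\ K\min(2,\,CL^8q). \tag{5}$$

*Moreover, $F(m,K)/K\to2$ as $q\to\infty$.*

For $K=\kappa L$ with $\kappa$ fixed and $m\to0$, this gives

$$F=\begin{cases}m^{1-\kappa+o(1)},&0<\kappa<1,\\[2pt](2+o(1))K,&\kappa>1.\end{cases}$$

The transition is narrow. We have $F\to0$ if $K\le L-10\log L$, whereas $F\sim2K$ if $K-L\to\infty$.

The lower bound has a simple origin. One synapse of weight $K$ raises a firing probability from about $m$ to about $\min(1,q)$, and each evoked spike carries a flow of order $K$.

The upper bound must exclude every collective alternative. A neuron with $n$ synapses can receive an input as large as $K\sqrt n$, so synchronous assemblies can drive it reliably even when $q$ is tiny. We show that, below the threshold, the expected number of strongly driven neurons contracts from one bin to the next, and chance coincidences replenish it only slowly.

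### Steady states: a ceiling and a second threshold

The networks that approach $2K$ reverse a synapse in every bin. A steady state cannot reach this value.

**Theorem 2.** *Every steady state satisfies*

$$\sigma\le\frac4\pi\Big\|\frac{\Theta-\Theta^\top}2\Big\|\,R, \tag{6}$$

*so $F^{\rm ss}\le4K/\pi$. Let $K=\kappa L$ with $\kappa>0$ fixed, and let $m\to0$.*

*(a) If $\kappa\ge\pi/2$, then $F^{\rm ss}/K\to4/\pi$.*

*(b) If $1<\kappa<\pi/2$, then $\liminf F^{\rm ss}/K\ge1+\frac{4-\pi}{\pi-2}\big(1-\frac1\kappa\big)$.*

*(c) If $\kappa<\pi/2$, then $\limsup F^{\rm ss}/K<4/\pi$.*

For $\kappa>\pi/2$, the ceiling is approached by a chain that passes a single spike from each neuron to the next, with couplings $\theta_{ij}=K\eta_{i-j}$. Here $\eta$ is the discrete Hilbert kernel,

$$\eta_k=\frac2{\pi k}\ \ (k\text{ odd}),\qquad\eta_k=0\ \ (k\text{ even}). \tag{7}$$

Each neuron excites later neurons and inhibits earlier ones. The strongest synapse has weight $2K/\pi$, and it relays reliably once that weight exceeds $L$. Part (c) shows that no other architecture reaches the ceiling at lower gain.

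### What the mean-field estimate misses

The estimator of Ref. [5] can be viewed as two approximations. The first treats successive bins as independent in the time-reversed term. In a steady state, this replaces $\sigma$ by $\sum_iJ_i$, where

$$J_i={\rm Cov}(r(h_i),h_i)=I_i+\Lambda_i,\qquad I_i=E\,d(p_i\|m_i),\quad\Lambda_i=E\,d(m_i\|p_i),$$

and $d$ is the binary Kullback–Leibler divergence. The terms $I_i$ and $\Lambda_i$ are the mutual and lautum informations [12] between a neuron's output and the preceding pattern. This expression of a covariance as a symmetrized information is known for Gibbs kernels [13].

The second approximation takes $h_i$ to be Gaussian with variance $\Delta_i=\sum_j\theta_{ij}^2m_j(1-m_j)$, which gives $\sum_i\Delta_iE\,r'(h_i)$. If the mean-field firing probabilities are at most $m$, then $\Delta_i\le K^2m$. Since $r'\le r$, the estimate per spike is at most $K^2m$. It vanishes along $K=\kappa L$ for every $\kappa$, and so shows neither threshold.

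The first approximation, in contrast, has a guarantee that holds at every gain.

**Theorem 3.** *In any steady state with all $m_i\le1/2$,*

$$\sigma\le\sum_i\Big(2I_i+\frac{\Lambda_i}{m_i}\Big)\le\sum_i\frac{J_i}{m_i}. \tag{8}$$

*For each $0<m<1/2$, there is a sequence of two-neuron networks with $m_1,m_2\to m$ and $\sigma/\sum_i(J_i/m_i)\to1$.*

The ratio $J_i/m_i$ is the steady-state form, before the Gaussian step, of the entropy flow per activity rate studied in Ref. [5]. Its sum over neurons is therefore a sharp upper bound on the true flow of the whole network.

## Discussion

For the most dissipative networks, sparsity and gain enter through $me^K$, up to logarithmic factors. A gain close to $\log(1/m)$ is necessary and sufficient to keep the maximal flow per spike from vanishing. The Gaussian formula would require a gain of order at least $m^{-1/2}$. The difference arises from rare, large inputs, which a variance does not describe.

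The scale $\log(1/m)$ is familiar from mean-field theories of low-activity associative memory [14]. Operator-norm conditions also control equilibrium Ising models at high temperature [15,16]. Those conditions require symmetric couplings whose spectral width is below a fixed constant. Theorem 1 allows arbitrary asymmetry, time dependence and a diverging norm. Equation 6 complements bounds on correlation asymmetry in terms of cycle affinities [17]. Its constant comes from the nonnegativity of spikes.

Several limitations remain. The thresholds describe suprema over networks, so they need not mark a phase transition of any particular network. The constant $C$ from our proof is large, and we have not optimized the exponent 8. Equation 5 is therefore an asymptotic law, whereas Eqs. 6 and 8 can be used at any $m\le1/2$. The limiting value of $F^{\rm ss}/K$ for $1<\kappa<\pi/2$ is bounded here but not determined. For nonstationary networks, we treat only the part of the flow in Eq. 2, and changes in firing rates contribute separately.

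In summary, entropy flow per spike in a sparse kinetic Ising network can stay appreciable only when the gain is nearly large enough for one spike to evoke another.

## Methods

### Bounding the flow by the variability of firing probabilities

Let $U_t=\sum_i{\rm Var}(p_{i,t})$, and let $|\cdot|$ denote the Euclidean norm of a vector. Conditioning on $\mathbf x_{t-1}$ in Eq. 2 gives

$$\sigma_t^{\rm c}=E\,(\mathbf p_t-\mathbf m_t)^\top(\Theta_t-\Theta_t^\top)(\mathbf x_{t-1}-\mathbf m_{t-1}).$$

Since $E|\mathbf x_{t-1}-\mathbf m_{t-1}|^2\le R_{t-1}$, the Cauchy–Schwarz inequality yields

$$|\sigma_t^{\rm c}|\le2K\sqrt{U_tR_{t-1}}. \tag{9}$$

As $U_t\le R_t$, we obtain $F,F^{\rm ss}\le2K$.

Set

$$\tau=L^{-6},\qquad D=\log(\tau/m)-3=L-6\log L-3.$$

If $m$ exceeds a fixed constant, or if $K>D-2$, then $L^8q$ is bounded below by an absolute constant. In these cases the upper bound of Eq. 5 follows from the bound $2K$. To finish its proof, we may therefore assume that $L$ exceeds a large absolute constant and that $K\le D-2$.

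We need two elementary facts. First, if $E\,r(h)\le m$, Markov's inequality gives $P(h>1-L)\le m+e^{-1}$. For large $L$,

$$P(h\le1-L)\ge0.6. \tag{10}$$

Second, let $S$ be a finite sum of independent centered variables, each at most $K$, with total variance at most $w$. Then

$$P(S>kK+k+1)\le w^{k+1},\qquad k=0,1,2,\dots \tag{11}$$

This follows from the stopping argument of Hoffmann-Jørgensen [18]. Follow the partial sums, and complete a *rise* whenever the sum first exceeds, by more than 1, its value at the end of the previous rise (initially 0). Each rise adds at most $K+1$, so $S>kK+k+1$ requires $k+1$ rises. By Kolmogorov's maximal inequality, each has conditional probability at most $w$ given the preceding ones.

### Contraction below the threshold

Write $\bar p=\min(p,\tau)$ and define

$$Y_t=\sum_iP(p_{i,t}>\tau),\qquad V_t=\sum_i{\rm Var}(\bar p_{i,t}),\qquad\Phi_t=Y_t+L^7V_t.$$

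For independent initial activity, set $p_{i,0}=m_{i,0}$, so that $\Phi_0=0$. Since $0\le p-\bar p\le\mathbf 1_{p>\tau}$, we have $U_t\le2(V_t+Y_t)\le2\Phi_t$. We will prove

$$\Phi_t\le\Big(1-\frac1{2L}\Big)\Phi_{t-1}+C_2L^{14}q^2R_{t-1}, \tag{12}$$

where $C_1,C_2$ denote absolute constants. Below, $x,p,m_j,Y,V,R$ refer to time $t-1$. Primed quantities, the parameters and the inputs $h_i$ refer to time $t$.

**Splitting the input.** Let $\mathcal G$ be generated by $\mathbf x_{t-2}$, or be trivial at the initial step. Given $\mathcal G$, the $x_j$ are independent with means $p_j$. Define

$$H=\{j:p_j>\tau\},\qquad c_j=E\bar p_j\le m_j,\qquad\xi_j=(x_j-p_j)\mathbf 1_{j\notin H},\qquad\mathbf z=\mathbf x-\mathbf c-\boldsymbol\xi.$$

Then $h_i=g_i+a_i+n_i$, where

$$g_i=\theta_i+(\Theta\mathbf c)_i,\qquad\mathbf a=\Theta\mathbf z,\qquad\mathbf n=\Theta\boldsymbol\xi.$$

The baseline $g_i$ is deterministic. Given $\mathcal G$, the vectors $\mathbf a$ and $\mathbf n$ are independent, because they depend on the spikes inside and outside $H$, respectively.

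We have $|z_j|\le1$ on $H$ and $z_j=\bar p_j-c_j$ elsewhere. Also $E(x_j-c_j)^2\le m_j$. Hence

$$E|\mathbf a|^2\le K^2(Y+V),\qquad E|\mathbf a+\mathbf n|^2\le K^2R. \tag{13}$$

Every row and column of the matrix $(\theta_{ij}^2)$ sums to at most $K^2$. Given $\mathcal G$, the summands of $n_i$ are thus centered and bounded by $K$, with total variance at most

$$w_i=\sum_j\theta_{ij}^2\bar p_j\le K^2\tau\le L^{-4}.$$

In particular, $P(|n_i|>1\mid\mathcal G)\le L^{-4}$. Hölder's inequality gives $\sum_iw_i^k\le K^{2k}\sum_j\bar p_j^k$. Using $\bar p_j^3\le4[(\bar p_j-c_j)^2+c_j^3]$, we find

$$\sum_iEw_i^2\le K^4(V+mR),\qquad\sum_iEw_i^3\le4K^6(V+m^2R). \tag{14}$$

**Bounds for one neuron.** Put $f(h)=\min(r(h),\tau)$. Define

$$W_i=E\big[(f(h_i)-f(g_i))^2\,\mathbf 1_{|a_i|\le1}\big]$$

if $g_i\le3-L$, and $W_i=0$ otherwise. With $\gamma=(D-1)^{-2}+L^{-4}$, we claim that

$$P(p_i'>\tau)\le\gamma Ea_i^2+4W_i/\tau^2,\qquad{\rm Var}(\bar p_i')\le\tau^2Ea_i^2+W_i. \tag{15}$$

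Suppose first that $g_i>3-L$. By Eq. 10, $a_i+n_i<-2$ with probability at least $0.6$. Since $P(|n_i|>1)\le0.1$, we have $P(a_i<-1)\ge1/2$, and so $Ea_i^2\ge1/2$. On the other hand, $Ep_i'\le m$ implies $P(p_i'>\tau)\le m/\tau$ and ${\rm Var}(\bar p_i')\le m\tau$. Equation 15 follows because $2m/\tau\le\gamma$ and $2m\le\tau$.

Suppose next that $g_i\le3-L$. The variance is at most $E(f(h_i)-f(g_i))^2\le\tau^2P(|a_i|>1)+W_i$, which gives the second inequality.

For the first, note that $r(h)\le e^h$, so $p_i'>\tau$ implies $a_i+n_i>D$. It also implies $f(h_i)-f(g_i)\ge\tau-e^3m\ge\tau/2$. The part of the event with $|a_i|\le1$ therefore has probability at most $4W_i/\tau^2$. On the remaining part, either $a_i>D-1$, or both $|a_i|>1$ and $n_i>1$. These have probabilities at most $Ea_i^2/(D-1)^2$ and, by conditional independence, $L^{-4}Ea_i^2$. This proves Eq. 15.

**Chance coincidences.** Let $g_i\le3-L$ and $|a_i|\le1$. Using $r(h),r'(h)\le e^h$, we have

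$$|f(h_i)-f(g_i)|\le\begin{cases}e^6q\,|a_i+n_i|,&n_i\le K+2,\\ b:=\min(\tau,e^7me^{2K}),&K+2<n_i\le2K+3,\\ \tau,&n_i>2K+3.\end{cases}$$

By Eq. 11, the last two cases have probabilities at most $Ew_i^2$ and $Ew_i^3$. Equations 13 and 14 then give

$$\sum_iW_i\le e^{12}q^2K^2R+b^2K^4(V+mR)+4\tau^2K^6(V+m^2R).$$

Now $b\le\tau$, $b^2m\le e^7\tau q^2$, $m\le q$ and $K\le L$. Consequently,

$$\sum_iW_i\le5\tau^2L^6V+C_1L^2q^2R. \tag{16}$$

**Closing the recursion.** The assumption $K\le D-2$ gives $\gamma K^2\le1-L^{-1}+L^{-2}$. Summing Eq. 15 and inserting Eqs. 13 and 16, we obtain

$$\begin{aligned}Y'&\le(1-L^{-1}+L^{-2})Y+(1+20L^6)V+4C_1L^{14}q^2R,\\ L^7V'&\le L^{-3}Y+6LV+C_1L^9q^2R.\end{aligned}$$

For large $L$, the coefficients of $Y$ sum to at most $1-1/(2L)$, and those of $V$ to at most $L^7/2$. This proves Eq. 12.

Summing Eq. 12 with $\Phi_0=0$ gives

$$\sum_{t=1}^TU_t\le4C_2L^{15}q^2\sum_{t=0}^TR_t.$$

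In a steady state, $\Phi_t=\Phi_{t-1}$ gives $U\le4C_2L^{15}q^2R$. Equation 9 and the Cauchy–Schwarz inequality now yield $F,F^{\rm ss}\le4\sqrt{C_2}\,L^{15/2}Kq$. This completes the upper bound in Theorem 1.

### Two-neuron networks for the lower bounds

**A single synapse.** Let neuron 1 fire independently with probability $m/2$. Give neuron 2 the field $\log(m/2)$, and let $\theta_{21}=K$ be the only coupling. Then $m_2\le m$ and $R\le3m/2$, while

$$\sigma=K\,\frac m2\Big(1-\frac m2\Big)\frac{(q-m)/2}{(1+q/2)(1+m/2)}.$$

Since $m\le q/e$, the ratio $\sigma/R$ is at least a constant times $K\min(1,q)$. The stationary distribution is a product, so this network is also admissible for $F$, with $T=1$. This proves the lower bound in Eq. 5.

**An alternating relay.** Put $\varepsilon=q^{-1/3}$ and $\alpha=\varepsilon m$, and give both neurons the field $\log(\varepsilon\alpha)$. Set $\theta_{21,t}=-\theta_{12,t}=K$ at odd times, and reverse both signs at even times. There are no self-couplings. Initially, neuron 1 fires with probability $\alpha$ and neuron 2 is silent.

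An excited neuron has input $\log(1/\varepsilon)$ and fails with probability at most $\varepsilon$. An unexcited neuron fires with probability at most $\varepsilon\alpha$. Outside an event of probability $O(T\varepsilon\alpha)$, the network therefore either stays silent or passes its initial spike back and forth until time $T$.

For fixed $T$ and $q\to\infty$, Eq. 3 eventually holds, $R_t\sim\alpha$, and $\sigma_t^{\rm c}\sim2K\alpha$. Thus $\liminf F/K\ge2T/(T+1)$. Letting $T\to\infty$ completes the proof of Theorem 1. ∎

### Spectral bound for steady states

Let $\mathbf y_t=\mathbf x_t-\mathbf m$ and $\Gamma_k=E\,\mathbf x_t\cdot\mathbf x_{t+k}\ge0$, so that $\Gamma_0=R$. Stationarity turns Eq. 2 into

$$\sigma=E\,(\mathbf y_{t+1}-\mathbf y_{t-1})\cdot\Theta\mathbf y_t. \tag{17}$$

Let $\mathsf S$ be the positive semidefinite matrix spectral measure, defined by $E\,\mathbf y_t\mathbf y_{t+k}^\top=\int e^{-ik\omega}d\mathsf S$. Put $\rho={\rm tr}\,\mathsf S$ and $\mu={\rm Im}\,{\rm tr}(\Theta\mathsf S)$. Then $|\mu|\le K\rho$, and

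$$\int\cos k\omega\,d\rho=\Gamma_k-|\mathbf m|^2,\qquad E\,(\mathbf y_{t+k}-\mathbf y_{t-k})\cdot\Theta\mathbf y_t=2\int\sin k\omega\,d\mu. \tag{18}$$

The measure $d\nu=K|\sin\omega|\,d\rho-\sin\omega\,d\mu$ is nonnegative. We use the Fourier series

$$|\sin\omega|=\frac2\pi-\frac4\pi\sum_{k\ge1}\frac{\cos2k\omega}{4k^2-1}.$$

The terms in $|\mathbf m|^2$ cancel because $\sum_{k\ge1}2/(4k^2-1)=1$, leaving

$$\sigma=\frac{4K}\pi\Big(R-\sum_{k\ge1}\frac{2\Gamma_{2k}}{4k^2-1}\Big)-2\int d\nu\ \le\ \frac{4K}\pi R. \tag{19}$$

The right side of Eq. 17 is unchanged when the matrix in it is replaced by its antisymmetric part. Repeating the argument with that matrix and its norm proves Eq. 6.

### Chains that approach the ceiling

Fix $N\ge2$ and $s\in[0,1]$, and set

$$\theta_{ij}=K\big[s\,\eta_{i-j}+(1-s)\mathbf 1_{i=j+1}\big],\qquad1\le i,j\le N.$$

The kernel $\eta$ has Fourier transform of modulus one almost everywhere, so $\|\Theta\|\le K$. The forward weight is $u=\theta_{j+1,j}=K[1-s(1-2/\pi)]$. Every other coupling is at most $u/3$, and $\theta_{ij}\le0$ for $i\le j$.

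Assume that $\varepsilon=(me^u)^{-1/3}\to0$, and put $\alpha=\varepsilon m$. Choose fields with $r(\theta_1)=\alpha$ and $e^{\theta_i}=\varepsilon\alpha$ for $i\ge2$. For $i\geq2$, we then have $e^{\theta_i+u}=1/\varepsilon$ and $e^{\theta_i+u/3}\le\varepsilon$.

Let $\mathbf e_j$ be the pattern in which only neuron $j$ fires, and let $\mathbf e_{N+1}=\mathbf 0$. With implied constants depending only on $N$, the dynamics has three properties.

1. From $\mathbf 0$, the network moves to $\mathbf e_1$ with probability $\alpha(1+O(\varepsilon))$, and to any other nonzero pattern with probability $O(\varepsilon\alpha)$.
2. From $\mathbf e_j$, it moves to $\mathbf e_{j+1}$ with probability $1-O(\varepsilon)$.
3. From any pattern, it reaches $\mathbf 0$ in expected time at most $2N$.

For the third property, let $j$ be the smallest active index. Each neuron $i\le j$ receives no excitation and fires with probability at most $\alpha$. The smallest active index therefore increases, or activity stops, with probability at least $1-N\alpha$. Silence is reached within $N$ steps with probability at least $1-N^2\alpha\ge1/2$.

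Stationary probabilities are proportional to the expected numbers of visits between returns to $\mathbf 0$. Hence each $\mathbf e_j$ has probability $\alpha(1+O(\varepsilon))$, and the remaining nonzero patterns have total probability $O(\varepsilon\alpha)$. It follows that Eq. 3 eventually holds, $R\sim N\alpha$, and ${\rm Cov}(x_{i,t},x_{j,t-1})=\alpha(\mathbf 1_{i=j+1}+O(\varepsilon))$. Therefore

$$\frac\sigma{KR}\to\frac{N-1}N\Big[1+s\Big(\frac4\pi-1\Big)\Big].$$

For $K=\kappa L$, the assumption $\varepsilon\to0$ holds when $s<(1-1/\kappa)/(1-2/\pi)$. Taking the supremum over these $s\le1$ and over $N$ proves Theorem 2(a) and (b).

### Necessity of the second threshold

Let $\kappa<\pi/2$. Suppose that $\sigma/(KR)\to4/\pi$ along admissible steady states with $m\to0$. Equation 19 forces $\int d\nu=o(KR)$, and $\Gamma_{2k}=o(R)$ for each $k\ge1$.

Integrating the bounded function $\sin k\omega/\sin\omega$ against $\nu$ gives

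$$\int\sin k\omega\,d\mu=K\int\sin k\omega\,{\rm sgn}(\sin\omega)\,d\rho+o(KR).$$

For odd $k>0$, the integrand on the right is continuous, even and $\pi$-periodic, with mean $\eta_k$. Approximate it uniformly by linear combinations of $\cos2l\omega$, $l\ge0$. Equation 18 and $|\mathbf m|^2\le mR$ then show that

$$E\,(\mathbf x_{t+k}-\mathbf x_{t-k})\cdot\Theta\mathbf y_t=(2\eta_k+o(1))KR.$$

Fix $M$, and define

$$\mathbf v=\sum_{k=1}^M\eta_k(\mathbf x_{t+k}-\mathbf x_{t-k}),\qquad\beta_M=2\sum_{k=1}^M\eta_k^2.$$

Note that $\beta_M\to1$ as $M\to\infty$. Distinct times occurring in $\mathbf v$ differ by even numbers, so $E|\mathbf v|^2=(\beta_M+o(1))R$. Since $E|\Theta\mathbf y_t|^2\le K^2R$, expanding the square gives

$$E|\Theta\mathbf y_t-K\mathbf v|^2\le(1-\beta_M+o(1))K^2R. \tag{20}$$

We have $v_i\le2/\pi$ unless neuron $i$ fires at two of the times occurring in $\mathbf v$. The expected number of such neurons is $o(R)$. Moreover, $(D-2K/\pi)/K\to1/\kappa-2/\pi>0$. Applying Chebyshev's inequality to Eq. 20, and then letting $M\to\infty$, we obtain

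$$\sum_iP\big((\Theta\mathbf y_t)_i>D\big)=o(R).$$

Now $(\Theta\mathbf y_t)_i=h_{i,t+1}-Eh_i$. If $Eh_i\le3-L$, then $p_{i,t+1}>\tau$ requires $(\Theta\mathbf y_t)_i>D$. If $Eh_i>3-L$, Eq. 10 gives ${\rm Var}(h_i)\ge1$. There are at most $K^2R$ neurons of the second kind, and they contribute at most $K^2Rm/\tau=o(R)$ to $Y$.

Thus $Y=o(R)$, and $U\le\sum_iEp_i^2\le\tau R+Y=o(R)$. Equation 9 gives $\sigma=o(KR)$, a contradiction. This proves Theorem 2(c). ∎

### Information bound

Write $\lambda_i=\log[m_i/(1-m_i)]$ and $\zeta_i=h_{i,t+1}-\lambda_i$, which is a function of $\mathbf x_t$. Define

$$\phi_i(\zeta)=\log(1-m_i+m_ie^\zeta)-m_i\zeta,$$

so that $E\phi_i(\zeta_i)=\Lambda_i$. Let $Q_\pm(\cdot|\mathbf x_t)$ be the product distributions with firing probabilities $r(\lambda_i\pm\zeta_i)$. Thus $Q_+$ is the network's own kernel.

By stationarity, the conditional entropy of $\mathbf x_{t-1}$ given $\mathbf x_t$ equals that of $\mathbf x_t$ given $\mathbf x_{t-1}$. The latter is $\sum_i[\mathcal H(m_i)-I_i]$, where $\mathcal H$ is the binary entropy. The expected divergence of the true backward distribution from $Q_\pm$ is therefore

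$$\sigma_\pm=\sum_i\Big[I_i+E\phi_i(\pm\zeta_i)\mp E(x_{i,t-1}-m_i)\zeta_i\Big]\ge0,$$

and $\sigma_+=\sigma$. Adding the two expressions removes the cross terms:

$$\sigma\le\sigma_++\sigma_-=\sum_i\big[2I_i+\Lambda_i+E\phi_i(-\zeta_i)\big].$$

For $\zeta\ne0$, the derivatives of $\phi_i(-\zeta)$ and $\phi_i(\zeta)$ both have the sign of $\zeta$. When $m_i\le1/2$, their ratio satisfies

$$\frac{1-m_i+m_ie^\zeta}{m_i+(1-m_i)e^\zeta}\le\frac{1-m_i}{m_i}.$$

Integrating from zero gives $\phi_i(-\zeta)\le\frac{1-m_i}{m_i}\phi_i(\zeta)$. This proves the first inequality in Eq. 8, and the second follows from $2\le1/m_i$.

For sharpness, take two neurons without self-couplings, with

$$r(\theta_1)=\frac m{1-m},\qquad\theta_{12}=-B^2,\qquad\theta_2=-B,\qquad\theta_{21}=2B,$$

and let $B\to\infty$. Neuron 2 copies neuron 1 and then silences it. The equations $m_2=m_1+o(1)$ and $m_1=\frac m{1-m}(1-m_2)+o(1)$ give $m_1,m_2\to m$. Further, ${\rm Cov}(x_{2,t},x_{1,t-1})\to m(1-m)$ and ${\rm Cov}(x_{1,t},x_{2,t-1})\to-m^2$. Hence $\sigma\sim mB^2$, $J_1\sim m^2B^2$ and $J_2=O(B)$, which completes the proof of Theorem 3. ∎
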